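# A Rao–Blackwell theorem for two-class classification: removing random splits at a cost of almost 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many classifiers depend on a random split of the data, a random seed, or the order of the observations. Under a convex loss, averaging removes this dependence at no cost. Under misclassification loss the usual substitute is a majority vote, which can double the error. We prove that, for two classes and covariates in a separable metric space, every randomized rule based on $n$ observations can be replaced by a deterministic function of the unordered sample whose expected error is larger by at most $O(\log^* n/n)$. Here $\log^*$ is the iterated logarithm. One replacement works for all distributions at once, and nothing is assumed about the original rule beyond measurability. A cost of order $1/n$ is unavoidable in general. The construction is not computationally efficient. For atomless covariates and rules trained on subsamples that leave out a growing number of points, we also give an explicit replacement, with a slower rate, whose conditional error approaches the average over all subsamples.

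**Keywords:** Classification, ensembles, data splitting, sufficiency, derandomization.

## 1 Introduction

Let $(\boldsymbol\chi,Y)$ have an unknown distribution $P$ on $\mathcal F\times\{0,1\}$, where $\mathcal F$ is a separable metric space. The label $Y$ is to be predicted from $\boldsymbol\chi$ and an independent iid sample $\mathbb T_n$ of size $n$ from $P$. The unordered sample is a sufficient statistic, yet many rules with good guarantees use more than this statistic. Ensembles are a leading case, because their theory usually rests on a random split.

The ensemble of Mojirsheibani and Pouliot [19] shows the difficulty. It trains classifiers $\widehat g_{m,1},\dots,\widehat g_{m,J}$ on $m$ randomly chosen observations. It then uses the other $\ell=n-m$ observations to fit a nearest neighbor rule to the vector of predictions. Theorem 1 of [19] states that the error of this ensemble, minus
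$$\inf_{G:\{0,1\}^J\to\{0,1\}}\mathbb P\{G(\widehat g_{n,1}(\boldsymbol\chi),\dots,\widehat g_{n,J}(\boldsymbol\chi))\ne Y\},\tag{1}$$
tends to zero as $m,\ell\to\infty$. The assumptions are that (1) converges, and that the number of held-out points with the same prediction vector as $\boldsymbol\chi$ tends to infinity in probability.

To lessen the influence of a particular split, Remark 4 of [19] recommends a vote over several splits, and the experiments there use such a vote. The theorem does not cover the vote, and we show that its conclusion can fail for it. This raises a general question: can the arbitrary split be removed while its guarantee is kept?

The relevant earlier work falls into three groups.

(a) *Decision theory.* Under a convex loss, randomization and ordering can be discarded (Blackwell [5], Hodges and Lehmann [12]). Without convexity, Dvoretzky, Wald and Wolfowitz [9] eliminate randomization exactly for finitely many atomless distributions. Neither result covers misclassification loss over all distributions.

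(b) *Voting and hashing.* The general guarantee for a majority vote loses a factor of two. This factor appears in the bounds of Maillard, Arlot and Lerasle [18] for votes over hold-out splits, and in the standard passage from Gibbs classifiers to votes (Germain et al. [10]). Cotter et al. [6] and Larsen et al. [16] produce deterministic classifiers, but by randomized procedures.

(c) *Leave-one-out combinatorics.* Haussler, Littlestone and Warmuth [11] represent prediction rules as orientations of a graph. Integral flows then relate randomized and deterministic strategies; see Aggarwal et al. [1] for hat guessing and auctions, and Asilis et al. [2] for transductive learning.

We show that the cost of removing all randomization and ordering is of order $1/n$, up to a factor $\log^* n$, uniformly over all rules and all distributions. When covariates never repeat, the proof is an adaptation of the argument in (c). In general that argument costs the largest multiplicity divided by $n$, which need not tend to zero. Treating the frequent covariates one at a time improves this only to $n^{-1/2}$, which would erase every fast rate of convergence. The main new step uses the multiplicities of the other observations as a source of randomness that works for every $P$.

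Section 2 states the results, Section 3 gives three applications, and Section 4 contains the proofs.

## 2 Main results

A *randomized rule* is a measurable function $g(\mathbb T_n,x,\omega)\in\{0,1\}$, where the seed $\omega$ is independent of all observations. Write $S$ for the multiset of observations in $\mathbb T_n$. A rule is *pure* if it is a measurable function $f(S,x)\in\{0,1\}$.

The *vote share* $p(S,x)$ of $g$ is the probability that $g$ predicts 1 at $x$ when the seed is random and $S$ is put in uniformly random order. For a data-dependent function $q$ with values in $[0,1]$, put
$$L(q\mid\mathbb T_n)=\mathbb E\big[\,|q(\boldsymbol\chi)-Y|\ \big|\ \mathbb T_n\big],\qquad L(q)=\mathbb E\,L(q\mid \mathbb T_n).$$
Then $L(g)=L(p)$ is the misclassification probability of $g$, and
$$L(f)-L(g)=\mathbb E\big[(f-p)(S,\boldsymbol\chi)\,(1-2Y)\big].\tag{2}$$

To motivate the main theorem, we first examine two natural ways of dealing with the seed. The first is to vote.

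**Proposition 1** *There are a distribution and a single base rule ($J=1$), with error $0.3$ at every sample size, such that the following holds whenever $m/n\to\tau\in(0,1)$. The single-split ensemble of [19] has error tending to $0.3$. For every odd $N\ge3$, the error of its majority vote over $N$ independent splits tends to a limit larger than $0.3$.*

The second is to compute the seed from the data, for instance by hashing the sample. This can fail even if the choice is tailored to the rule.

**Proposition 2** *For every $n$ and $\epsilon>0$, there are a finite $\mathcal F$ and a randomized rule $g(S,x,\omega)$ with the following property. For every map $\sigma$ from multisets to seeds, some $P$ satisfies $L(g)\le\epsilon$, while the rule $g(S,x,\sigma(S))$ has error at least $1-\epsilon$.*

Nevertheless, a good pure replacement always exists. Let $\log^*n$ be the number of applications of $\log_2$ needed to bring $n$ to a value at most 1, and put
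$$\varepsilon_n=\frac{58\log^*n+804}{n+1}.$$

**Theorem 1** *Let $n\ge1$.*

*(a) For every randomized rule $g$ there is a pure rule $f$ such that*
$$L(f)\le L(g)+\varepsilon_n\qquad\text{for every distribution }P.$$
*The same $f$ satisfies $L(f)\le L(g)+1/(n+1)$ whenever $\boldsymbol\chi$ has no atoms.*

*(b) If $\mathcal F$ has at least two points, there is a randomized rule $g$ such that every pure rule $f$ satisfies*
$$L(f)\ge L(g)+\frac1{2e(n+1)}\qquad\text{for some }P.$$

Theorem 1 concerns expected errors, and its construction solves finite problems whose size can be exponential in $n$. For subsampling there is an explicit rule that also controls the conditional error.

Fix a Borel injection of $\mathcal F$ into $[0,1]$ and use it to order $\mathcal F$. Let $r(S,x)$ be the number of sample covariates below $x$. Given a randomized rule $g_m$ for samples of size $m<n$, let $\bar p(S,x)$ be its vote share averaged over all subsamples of size $m$. For an integer $K\ge2$, define
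$$f_K(S,x)=\mathbb I\left\{\bar p(S,x)>\frac{r(S,x)\bmod K}{K}\right\}.\tag{3}$$
This is a vote whose quorum is set by the rank of the query.

**Theorem 2** *If $\boldsymbol\chi$ has no atoms and $K^8\le n-m$, then for every $g_m$,*
$$\mathbb E\,\big|L(f_K\mid\mathbb T_n)-L(\bar p\mid\mathbb T_n)\big|\le 13/K.$$
*In particular, $|L(f_K)-L(g_m)|\le13/K$.*

Here $L(\bar p\mid\mathbb T_n)$ is the conditional error of $g_m$ averaged over all subsamples, orders and seeds. With the largest permitted $K$, the bound is $O((n-m)^{-1/8})$.

**Remark 1** We do not know whether the factor $\log^*n$ in Theorem 1 is necessary. It is at most 5 for $n\le2^{65536}$. The constants, and the exponent in Theorem 2, have not been optimized.

**Remark 2** The atomless bound $1/(n+1)$ holds for any finite number of classes. Let each pair $(S,x)$ send a flow to each multiset $S+(x,y)$, equal to the vote share of class $y$. Fixing the $n+1$ covariates gives a finite bipartite network. By integrality of flows, each pair can choose one class so that every multiset receives at least the integer part of its former inflow. Identity (4) below gives the claim.

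**Remark 3** A different and simpler rule matches errors summed over sample sizes. Given rules $g_n$ with vote shares $p_n$, put $u_0=0$ and
$$v_n(S,x)=p_n(S,x)+\frac1n\sum_{z\in S}u_{n-1}(S-z,x),\qquad f_n=\mathbb I\{v_n>1/2\},\qquad u_n=v_n-f_n,$$
where the sum counts multiplicities. By induction, $|u_n|\le1/2$. By (2), $L(g_n)-L(f_n)$ is the $n$th increment of $\mathbb E[u_n(S,\boldsymbol\chi)(1-2Y)]$. Hence
$$\Big|\sum_{n=a}^b\big(L(f_n)-L(g_n)\big)\Big|\le1$$
for all $a\le b$ and all $P$. The recursion is sigma-delta quantization (see [7]), run along deletions of observations.

## 3 Examples

The following examples are analytic consequences of Theorem 1.

**Example A** *(Ensembles without a random split).* Apply Theorem 1 to the ensemble of [19]. The result is a pure rule with the same asymptotic optimality under the same assumptions. It uses neither a random split nor random tie-breaking.

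Finite-sample bounds also transfer. Consider the rule of Balakrishnan and Mojirsheibani [3], which takes the majority of the held-out labels in each of the $2^J$ prediction cells. Given the training part, let cell $v$ have mass $\mu_v$. Let $\nu_v$ be the mean of $(2Y-1)\mathbb I\{\boldsymbol\chi\in v\}$, and let $\widehat\nu_v$ be its held-out estimate. A wrong decision in that cell costs $|\nu_v|\le|\widehat\nu_v-\nu_v|$, and $\mathbb E|\widehat\nu_v-\nu_v|\le\sqrt{\mu_v/\ell}$. Thus, for arbitrary base rules, there is a pure $f$ such that for every $P$,
$$L(f)\le\min_G L\big(G(\widehat g_{m,1},\dots,\widehat g_{m,J})\big)+\sqrt{2^J/\ell}+\varepsilon_n .$$
The leading constant is one. Proposition 1 shows that voting does not preserve this property in general.

**Example B** *(Minimax risk).* Over any class of distributions, the minimax expected excess risks of pure and randomized rules differ by at most $\varepsilon_n$. Whenever the minimax risk is of larger order than $\log^*n/n$, restricting to pure rules changes neither the rate nor the asymptotic constant.

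**Example C** *(Gibbs classifiers and stochastic training).* Suppose that a classifier is drawn from a data-dependent posterior, or trained with a random initialization and data order. Every upper bound on its expected error holds, with $\varepsilon_n$ added, for a single pure rule that does not depend on $P$.

## 4 Proofs

PROOF OF THEOREM 1

Let $U$ be the multiset of $n+1$ iid observations $Z_i=(\boldsymbol\chi_i,Y_i)$. By exchangeability, every bounded measurable $F$ satisfies
$$\mathbb E F(S,\boldsymbol\chi,Y)=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}F(U-Z_i,\boldsymbol\chi_i,Y_i).\tag{4}$$

For a pair $(S,x)$, let $j$ be the number of observations in $S$ with covariate $x$, and let $k$ be the number of these with label 1. Let $R$ be the multiset of the other $n-j$ observations. A *value* is an element $z$ of $\mathcal F\times\{0,1\}$, and $c_z(R)$ is its count in $R$.

Put $\lambda=1+\log^*n$. Call the pair

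- *rare* if $j<4\lambda$;
- *leading* if $j\ge4\lambda$ and fewer than 800 values have $c_z(R)\ge j/2$;
- *seeded* otherwise.

The type does not depend on $k$. Split (2) by type as
$$L(f)-L(g)=D_1+D_2+D_3.$$
We define $f$ separately on each type.

*Step 1: rare pairs.* We use the rounding argument of Lenstra, Shmoys and Tardos [17], in the following form.

**Lemma 1** *In a finite graph, suppose that each edge $e$ has one endpoint marked 0 and the other marked 1. Let $y(U,e)$ be the mark of the endpoint $U$, and let $0<w(U,e)\le W$. For $q\in[0,1]^E$, put*
$$\Lambda_q(U)=\sum_{e\ni U}w(U,e)\,|q_e-y(U,e)|.$$
*For every $p\in[0,1]^E$ there is $f\in\{0,1\}^E$ with $\Lambda_f(U)\le\Lambda_p(U)+W$ at every vertex.*

Fix a multiset of $n+1$ covariates, and take its labeled versions as vertices. Each rare pair $(S,x)$ with these covariates is an edge joining $S+(x,0)$, marked 0, to $S+(x,1)$, marked 1. Its weight at $S+(x,y)$ is the count of $(x,y)$ in that multiset. This is at most $j+1\le4\lambda$.

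Then $\Lambda_q(U)$ is the sum in (4) for $F=|q-Y|\,\mathbb I\{\text{rare}\}$. Define $f$ by Lemma 1, with $W$ the largest weight in the graph. This gives
$$D_1\le\frac{4\lambda}{n+1}.\tag{5}$$
If $\boldsymbol\chi$ has no atoms, then almost surely all pairs are rare and all weights equal 1. This proves the second assertion of (a).

*Step 2: leading pairs.* The next lemma combines the monotone replacement of Karlin and Rubin [15] with one rounding.

**Lemma 2** *Let $j\ge1$. For every $\phi:\{0,\dots,j\}\to[0,1]$ there is $f:\{0,\dots,j\}\to\{0,1\}$ such that, for all $\eta\in[0,1]$ and $B\sim\mathsf{Bin}(j,\eta)$,*
$$(1-2\eta)\,\mathbb E[f(B)-\phi(B)]\le\frac1{j+1}.$$

For each leading $(x,j,R)$, apply Lemma 2 to $p$ as a function of $k$. Given $\boldsymbol\chi=x$, $j$ and $R$, the variables $k$ and $Y$ are independent. They are binomial and Bernoulli, with common parameter $\mathbb P\{Y=1\mid\boldsymbol\chi=x\}$. Hence
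$$D_2\le\mathbb E\big[\mathbb I\{\text{leading}\}/(j+1)\big].$$

When (4) is applied to this expression, each leading covariate of $U$ contributes $j+1$ terms of size $1/(j+1)$. There are at most 800 such covariates. Otherwise, take one of smallest multiplicity $j+1$. Each of 800 others carries a value of count at least $j/2$, which contradicts the definition. Therefore
$$D_2\le\frac{800}{n+1}.\tag{6}$$

*Step 3: seeded pairs.* For integers $a\ge1$, $d\ge2$ and $T\ge ad$, let
$$\mathcal C=\Big\{c\in\mathbb Z^a:\ c_i\ge d,\ \sum_ic_i=T\Big\}.$$
For $\theta\in(0,\infty)^a$, let $Q_\theta$ be the probability on $\mathcal C$ proportional to $\prod_i\theta_i^{c_i}/c_i!$. Put $\pi(c)=\sup_\theta Q_\theta(c)$.

**Lemma 3** *(a) If $2r$ coordinates of $c$ are at least $d+e$, where $e\ge1$ is an integer, then*
$$\pi(c)\le\max\{2,(e+1)^{1/4}\}^{-r}.$$

*(b) Suppose that $\pi\le\delta<1$ on $\mathcal G\subseteq\mathcal C$. For every $\phi:\mathcal G\to[0,1]$ there is $f:\mathcal G\to\{0,1\}$ such that*
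$$\sup_\theta\Big|\sum_{c\in\mathcal G}Q_\theta(c)\,(f(c)-\phi(c))\Big|\le27\,a\,\delta^{1/4}.$$

The bound in (b) does not involve $T$. To use it, we need a level $d$ at which the number of counts exceeding $d$ is large compared with the logarithm of the dimension $a$.

Let $a_d=a_d(R)$ be the number of values with $c_z(R)\ge d$. For a seeded pair, $a_{\lambda+1}\ge800$, because $j/2\ge\lambda+1$. We claim that
$$a_{d+1}\ge33\log_2a_d\quad\text{for some }d\in\{2,\dots,\lambda\}.\tag{7}$$
Suppose not, and put $y_d=a_d/132$. Then $y_d>6$ for $d\le\lambda+1$, so
$$y_{d+1}<\tfrac14\log_2(132y_d)\le\log_2y_d\qquad(2\le d\le\lambda).$$
Since $y_2\le n$, these $\log^*n$ inequalities give $y_{\lambda+1}\le1$, a contradiction. Let $d(R)$ be the smallest $d$ satisfying (7).

For fixed $d\ge2$, the *level-$d$ class* of $R$ records the set $A=\{z:c_z(R)\ge d\}$ and the part of $R$ outside $A$. For fixed $j$, the members of a class correspond, through their counts on $A$, to a set $\mathcal C$ as above with $a=a_d$.

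Given $\boldsymbol\chi,Y,j,k$ and the class, these counts have law $Q_\theta$ with $\theta_z=P\{z\}$. Indeed, repeated values are almost surely atoms of $P$. For each of the countably many finite sets $A$ of atoms, the counts on $A$ are multinomial given the observations outside $A$. The class further conditions them on being at least $d$.

Fix $x$, $j\ge4\lambda$, $k$, $d$ and a level-$d$ class. Let $\mathcal G$ consist of the members for which the pair is seeded and $d(R)=d$. On $\mathcal G$, Lemma 3(a) gives two bounds.

- Take $e=1$ and $r=\lfloor a_{d+1}/2\rfloor$. By (7), $r\ge16\log_2a$, so $\pi\le a^{-16}$.
- Take $r=400$ and $e=\lceil j/2\rceil-d\ge j/4$. Since $\max\{2,(e+1)^{1/4}\}^6\ge4(e+1)\ge j+1$, we get $\pi\le(j+1)^{-8}$.

Their geometric mean gives $\pi\le\delta:=a^{-8}(j+1)^{-4}$. Define $f$ on $\mathcal G$ by applying Lemma 3(b) to $p$. Every seeded pair is treated exactly once. Conditioning as above, separately for each $d$, we obtain
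$$D_3\le\sum_{d=2}^{\lambda}\mathbb E\left[\frac{27\,\mathbb I\{j\ge4\lambda,\ a_d(R)\ge1\}}{(j+1)\,a_d(R)}\right],$$
with $0/0=0$.

Apply (4) to each term. Suppose that $U$ has $h$ distinct covariates of multiplicity exceeding $4\lambda$. Each carries a value of count at least $d$. Every nonzero summand therefore has $a_d(R)\ge\max\{h-1,1\}\ge h/2$. Each of the $h$ covariates contributes at most $54/h$, and so
$$D_3\le\frac{54\log^*n}{n+1}.\tag{8}$$
Adding (5), (6) and (8) gives the bound $\varepsilon_n$.

It remains to check measurability. Each step rounds finite groups of pairs. Within a group, the set of covariates appearing in $S$ or as $x$ is fixed. List these covariates in the Borel order of Section 2, and take the lexicographically first rounding that satisfies the relevant lemma. For a given rounding, that requirement is a closed condition on finitely many values of $p$. Hence $f$ is measurable. No choice depends on $P$, which completes the proof of (a).

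For (b), take distinct points $x_0,x_1$. For $b\in\{0,1\}$, let $P_b$ put mass $n/(n+1)$ on $(x_0,0)$ and mass $1/(n+1)$ on $(x_1,b)$. Let $g$ predict 0 away from $x_1$. At $x_1$, let it copy the first label observed there, or toss a fair coin if there is none.

Under both distributions, $L(g)=\gamma/2$, where
$$\gamma=\frac1{n+1}\Big(\frac n{n+1}\Big)^n\ge\frac1{e(n+1)}.$$
On the sample consisting of $n$ copies of $(x_0,0)$, a pure rule is wrong at $x_1$ for one value of $b$. Under that $P_b$, its error is at least $\gamma$. □

PROOF OF LEMMA 1

The map $q\mapsto\Lambda_q$ is affine on $[0,1]^E$. Let $q$ be an extreme point of the nonempty polytope $\{q\in[0,1]^E:\Lambda_q=\Lambda_p\}$. Call an edge fractional if $0<q_e<1$.

Any $s$ fractional edges touch at least $s$ vertices. Otherwise, a nonzero perturbation supported on them would preserve $\Lambda_q$, contradicting extremality. By Hall's theorem, the fractional edges can be assigned distinct endpoints $U(e)$.

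Put $f_e=1-y(U(e),e)$ on fractional edges and $f_e=q_e$ on the others. Rounding $e$ increases $\Lambda$ only at $U(e)$, and by at most $W$. □

PROOF OF LEMMA 2

Choose $\phi^*$ equal to 0 below some integer $k_0$ and equal to 1 above it, with $\phi^*(k_0)\in[0,1]$, so that $\phi^*$ and $\phi$ have the same mean at $\eta=1/2$. Let $\rho(k)$ be the likelihood ratio of $\eta$ against $1/2$. Then
$$\mathbb E_\eta(\phi^*-\phi)(B)=\mathbb E_{1/2}\big[(\phi^*-\phi)(B)\,(\rho(B)-\rho(k_0))\big].$$
By monotonicity of $\rho$, this is nonnegative for $\eta\ge1/2$ and nonpositive for $\eta\le1/2$. Thus $(1-2\eta)\mathbb E_\eta(\phi^*-\phi)\le0$.

Obtain $f$ from $\phi^*$ by rounding the value at $k_0$ up if $k_0\ge j/2$, and down otherwise. By symmetry it suffices to treat the first case. The rounding can do harm only when $u=1-2\eta>0$, and the harm is then at most
$$u\binom j{k_0}\eta^{k_0}(1-\eta)^{j-k_0}\le2^{-j}\binom j{k_0}\cdot u(1-u^2)^{j/2}.$$
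Both factors on the right are at most $(j+1)^{-1/2}$. For the first, this is the standard bound on the central binomial coefficient. For the second, note that $(j+1)u^2(1-u^2)^j$ is a binomial probability. □

PROOF OF LEMMA 3

(a) Arrange the $2r$ coordinates in pairs. Put $b=\lfloor\sqrt{(e+1)/2}\rfloor$, so that $1\le b\le e$. Transferring $t$ units within a pair, with $|t|\le b$, keeps $c$ in $\mathcal C$. Let $\rho_t$ be the factor by which the transfer multiplies $Q_\theta(c)$.

For $1\le t\le b$ and any integer $v\ge e$,
$$\frac{(v!)^2}{(v+t)!\,(v-t)!}=\prod_{i=1}^t\Big(1-\frac t{v+i}\Big)\ge1-\frac{t^2}{v+1}\ge\frac12.$$
The parameter $\theta$ cancels in the product $\rho_t\rho_{-t}$, which is therefore at least $1/4$. Hence $\rho_t+\rho_{-t}\ge1$, and $\sum_{|t|\le b}\rho_t\ge1+b$.

Factors for different pairs multiply. Summing over all simultaneous transfers gives $Q_\theta(c)(1+b)^r\le1$. Finally, $1+b\ge2$ and $1+b\ge\sqrt{(e+1)/2}$, so $(1+b)^2\ge\sqrt{e+1}$.

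(b) For an integer $s\ge2$, let $\mathcal C_s=\{c:\pi(c)\ge1/s\}$. By (a) with $r=1$, all but at most one of the coordinates of any $c\in\mathcal C_s$ lie in $\{d,\dots,d+s^4-1\}$. The remaining coordinate is determined by the total. Thus
$$|\mathcal C_s|\le a\,s^{4(a-1)}\le s^{5a}.$$

Let $\mathcal H_s$ be the family of sets $\{c:Q_\theta(c)>t\}$, over all $\theta$ and all $t$ with $\lceil1/t\rceil=s$. Each such set lies in $\mathcal C_s$ and has at most $s$ elements. Taking logarithms shows that it is the positivity set of a function in the span of $1,c_1,\dots,c_a$ and $\log\prod_ic_i!$. The VC dimension of $\mathcal H_s$ is therefore at most $a+2$. Sauer's lemma (see [8, Ch. 13] for both facts) gives
$$|\mathcal H_s|\le(s^{5a}+1)^{a+2}\le s^{18a^2}.$$

Draw the $f(c)$ as independent Bernoulli variables with means $\phi(c)$. By Hoeffding's inequality [14], for a given $H\in\mathcal H_s$ the bound
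$$\Big|\sum_{c\in H\cap\mathcal G}(f-\phi)(c)\Big|\le4a\sqrt{s\ln s}\tag{9}$$
fails with probability at most $2s^{-32a^2}$. Since $\sum_{s\ge2}2s^{-14a^2}<1$, some $f$ satisfies (9) for all $s$ and all $H\in\mathcal H_s$.

For $0<t<1$ and $s=\lceil1/t\rceil$, the right side of (9) is at most $4a(2/t)^{3/4}$. Hence, for every $\theta$,
$$\Big|\sum_{c\in\mathcal G}Q_\theta(c)(f-\phi)(c)\Big|=\Big|\int_0^\delta\sum_{c\in\mathcal G:\,Q_\theta(c)>t}(f-\phi)(c)\,dt\Big|\le16\cdot2^{3/4}a\,\delta^{1/4}\le27a\,\delta^{1/4}.$$
□

PROOF OF THEOREM 2

Put $t=K^5$. We show that the last $t$ observations barely affect the vote share, but make the quorum nearly uniform. The first fact is an instance of the stability of bagging [21, 4], and we include its proof.

Fix $x$. For $m\le s\le n$, let $\bar p_s(x)$ be the vote share averaged over subsamples of the first $s$ observations. This is a U-statistic. By [13], its variance has the form
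$$V(s)=\sum_{i=1}^m w_i\binom mi\Big/\binom si,\qquad w_i\ge0 .$$
Thus $V$ is convex, and $V(m)\le1/4$. Put $q=\bar p_{n-t}$. Since $\bar p=\mathbb E[q\mid S]$,
$$\mathbb E(\bar p-q)^2=V(n-t)-V(n)\le\frac{t}{4(n-m)}\le\frac1{4K^3}.\tag{10}$$

Now take two independent test observations $(\boldsymbol\chi,Y)$ and $(\boldsymbol\chi',Y')$. Let $h,h'$ be their quorums in (3). The two covariates cut $\mathcal F$ into three intervals, with masses $u_1,u_2,u_3$. There are no atoms, so these masses are uniform spacings. Their minimum $u$ satisfies $\mathbb P\{u<K^{-2}\}\le6K^{-2}$.

Condition on the test observations and the first $n-t$ training observations. Then $(h,h')$ is a bijective function of the numbers, modulo $K$, of the last $t$ covariates that fall in the first two intervals. The Fourier coefficients of this pair of numbers are
$$(u_1\zeta_1+u_2\zeta_2+u_3)^t,$$
where $\zeta_1,\zeta_2$ are $K$th roots of unity.

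Unless $\zeta_1=\zeta_2=1$, the phase of the heaviest interval differs from that of another interval. In that case
$$|u_1\zeta_1+u_2\zeta_2+u_3|^2\le1-\tfrac23u\,(1-\cos(2\pi/K))\le1-5u/K^2.$$
By Cauchy–Schwarz and Parseval's identity, the conditional law of $(h,h')$ is within total variation distance $Ke^{-2tu/K^2}$ of the uniform law on the grid. This is at most $K^{-2}$ when $u\ge K^{-2}$. The expected distance is therefore at most $7/K^2$.

Put $f^0=\mathbb I\{q>h\}$ and $q^0=\lceil Kq\rceil/K$. Under a uniform quorum, $f^0$ has mean $q^0$. We make three comparisons.

First, let $\xi=(f^0-q^0)(\boldsymbol\chi)(1-2Y)$, and define $\xi'$ from the second test observation. Their product is bounded by 1 in absolute value, and has mean zero when $(h,h')$ is uniform. So
$$\mathbb E\,|L(f^0\mid\mathbb T_n)-L(q^0\mid\mathbb T_n)|\le(\mathbb E\,\xi\xi')^{1/2}\le\sqrt{14}/K\le4/K.$$

Second, (10) gives $\mathbb E|q^0-\bar p|\le2/K$.

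Third, $f_K\ne f^0$ requires $|\bar p-q|>1/K$ or $|h-q|\le1/K$. Hence
$$\mathbb P\{f_K\ne f^0\}\le\frac1{4K}+\frac3K+\frac7{K^2}\le\frac7K.$$
The triangle inequality completes the proof. □

PROOF OF PROPOSITION 1

Let $Y$ be a fair bit and $\boldsymbol\chi\in\{0,1\}^3$. Choose the set of coordinates that agree with $Y$ independently of $Y$. It is the whole set with probability $0.55$, and each singleton with probability $0.15$. Each coordinate then has error $0.3$, while the majority of the three has error $0.45$.

The base rule predicts by the coordinate with the fewest training errors, breaking ties by index. Given its output, $Y$ equals that output with probability $0.7$. Thus (1) equals $0.3$ for every $n$. Both prediction cells have mass $1/2$, so both assumptions of [19] hold.

The single-split ensemble sees $\boldsymbol\chi$ only through the selected coordinate. Its error is therefore $0.3$ plus $0.4$ times the probability that it disagrees with that coordinate. By Theorem 1 of [19], this probability tends to zero. It suffices to study the vote of the $N$ selected coordinates.

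Center the $3N$ training error counts and divide them by $\sqrt m$. Two training parts overlap in $(\tau+o_P(1))m$ observations. By the central limit theorem, applied conditionally on the splits, the counts converge to a Gaussian vector with covariance
$$\big((1-\tau)I_N+\tau\mathbf 1\mathbf 1^\top\big)\otimes\big(0.15\,I_3+0.06\,\mathbf 1\mathbf 1^\top\big).$$
This matrix is positive definite, so every pattern of selections has a positive limiting probability. In particular, the probability that no coordinate is selected more than $N/2$ times tends to some $\kappa>0$.

On that event, the vote equals the majority of the three coordinates. Otherwise it equals one coordinate. The limiting error is $0.3+0.15\kappa$. □

PROOF OF PROPOSITION 2

We use the following case of the theorem of Nešetřil and Rödl [20]. Let $B$ be a finite set whose $(n+1)$-subsets are colored with $H$ colors. Then there is a finite set $\mathcal F$, colored in the same way, with this property: every map from the $n$-subsets of $\mathcal F$ to $\{1,\dots,H\}$ is constant on the $n$-subsets of some color-preserving copy of $B$.

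Take $H\ge1/\epsilon$. Let $B$ consist of $H$ disjoint blocks, each of size at least $(n+1)^2/\epsilon$. Give color $i$ to all $(n+1)$-subsets of block $i$, and color the others arbitrarily.

On the resulting $\mathcal F$, let $\omega$ be uniform on $\{1,\dots,H\}$. Let $g$ predict 1 exactly when the sample covariates and the query are distinct and form a set of color $\omega$.

Given $\sigma$, restrict it to samples with distinct covariates and all labels 0. It takes a constant value $i$ on some copy of $B$. Let $P$ be uniform on block $i$ of this copy, with $Y=0$. Then $L(g)\le1/H\le\epsilon$. The rule with seed $\sigma(S)$ errs whenever the $n+1$ covariates are distinct, which has probability at least $1-\epsilon$. □
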